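# LEARNING EQUILIBRIUM FROM WINNING BIDS IN FIRST-PRICE AUCTIONS WITH INDEPENDENT PRIVATE VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a repeated first-price auction in which values are redrawn independently in every round, from distributions that may differ across players, and only the winning bid and the winner are announced. Bid sets are finite, ties are broken by a fixed order, and each player stays out with positive probability. We introduce a variant of fictitious play whose beliefs are computed from record-low winning bids. If all players use it and the distributions are continuous, then with probability one their strategies converge to the unique Bayesian equilibrium in which bids are below values. The reason is that, in logarithmic coordinates, the players interact only through pairwise constant-sum games. In the same class of auctions ordinary fictitious play can cycle forever, although it sees all the bids.

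*Journal of Economic Literature* Classification Numbers: C72, C73, D44, D83.

**1. Introduction.** Hon-Snir, Monderer and Sela [18] proved that myopic players with simple statistical beliefs settle on an equilibrium of a repeated first-price auction, provided that types are drawn once and all bids are public. Among the questions they left open are these three. What happens when types vary from round to round?¹ What happens when only winning bids are announced? What structure of the auction makes learning converge?

We treat the three questions together, for independent private values. Our setting has the following features: a) There is any number of players, with different value distributions and different degrees of risk aversion. b) The players know none of the distributions and observe only who won and at what price. c) Every bid is an exact best response to the bidder's current belief.

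The learning scheme is new. Call a stretch of rounds that ends with an unsold item a *spell*. In each spell a player notes the winning bids that are the lowest so far. He believes that the bid $b$ wins with probability $e^{-z}$, where $z$ is the average number per spell of such records set by his opponents above $b$. Repetitions of a record are counted at a discount.

Our main result (Theorem A in Section 4) is that under this scheme the strategies themselves converge almost surely, from all initial beliefs, to the exact equilibrium of the one-shot auction in which the distributions are commonly known. It assumes finite bid sets, a fixed tie-breaking order, continuous distributions, and that each player's value is sometimes too low for any bid, as with a binding reserve price. With risk neutrality, bounded densities and linear weights on the spells, the expected number of non-equilibrium rounds among the first $T$ is $O(\sqrt T)$.

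The proof rests on a structural fact (Proposition 1). Describe each strategy by the logarithm of its bid distribution. Then best responses in the auction are exactly those of a game in which each player receives a concave function of his own strategy, plus the payoffs of a constant-sum game against each opponent. Record lows give unbiased estimates of these logarithmic coordinates.

The earlier convergence theorems for redrawn values that we know concern symmetric bidders.² Feng et al. [12] treat two bidders with uniform values, after a long phase of random bidding. Ahunbay and Bichler [1] treat no-regret self-play with a strictly concave prior or strictly increasing strategies. Bichler, Hierhager and Höhener [6] prove global convergence of gradient play when all bidders share one strategy, and note that their argument does not cover separate strategies. Closest to our work is Heymann [14], who studies continuous-time fictitious play for two symmetric bidders. He shows that it can cycle when ties are split and that it converges when ties pay nothing. Bichler et al. [7] show that the usual monotonicity conditions fail for the auction in its standard coordinates. For winning-bid feedback, Esponda [10] analyzes steady states.³

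Section 5 relaxes the assumptions. For distributions with atoms and a common, equally weighted scheme, beliefs approach equilibrium. For risk-neutral players who add small trembles, play converges to an $\varepsilon$-equilibrium for arbitrary independent bounded values, with real bids and any tie-breaking rule. Section 6 returns to ordinary fictitious play. With risk neutrality and bounded densities it converges locally, but it need not converge globally. Section 7 lists open problems, and Section 8 contains the proofs.

¹ As reported in [18], Hon-Snir [17] proved convergence of fictitious play for uniform types with at most seven values. For later work on fixed types see [2, 9, 20], and for numerical evidence with redrawn types see [15].

² We leave aside procedures that find equilibria of general games by random search, such as regret testing [13].

³ Several of our tools are classical. Logarithms of bid distributions appear in the first-order conditions for asymmetric auctions (Lebrun [21]). The winner and the price identify independent bid distributions (Athey and Haile [4]). Record values have the hazard measure as their intensity (Resnick [22]). Our Lyapunov argument descends from those for zero-sum games (Hofbauer and Sorin [16]) and zero-sum networks (Ewerhart and Valkanova [11]).

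**2. Repeated First-Price Auction with Varying Types.** The players are $1,\dots,n$. In every round the type of Player $i$ is drawn from a distribution $F^i$ on $[0,1]$, independently across players and rounds. He observes it, and then either stays out or makes a bid from a nonempty finite set $S^i\subset[0,1)$.

A bid carries the name of its owner, so we regard the sets $S^i$ as disjoint. Their union $S$ has $m$ elements. It is totally ordered by amount, with equal amounts ranked in some fixed way, for example by a priority order of the players. Staying out, denoted by $\emptyset$, ranks below every bid.

The highest bid wins. A winner $i$ of type $v$ who bids $b$ receives $U^i(v-b)$, where $U^i$ is strictly increasing and concave and $U^i(0)=0$. The other players receive zero. The *outcome* of a round is the winning bid, or $\emptyset$ if nobody bids. Only the outcome is announced.

As in [18], players make only bids that are below their types. Put $r^i=\min S^i$, $\rho^i=F^i(r^i)$ and $\rho=\prod_i\rho^i$. Except in Theorem C we always assume:

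**NS:** $\rho^i>0$ for every $i$.

Every bid then wins with positive probability, so a type above $r^i$ strictly prefers bidding to staying out. Accordingly, a *strategy* is a possibly randomized rule under which types $v\le r^i$ stay out and types $v>r^i$ bid less than $v$. In every round the item remains unsold with probability $\rho$.

An *equilibrium* is a strategy profile in which every type best responds. It is also an equilibrium of the auction in which overbidding is allowed. We will use two further conditions, of which the second implies the first.

**C1:** No $F^i$ has an atom above $r^i$.

**C2:** The players are risk neutral, and every $F^i$ is Lipschitz on $[r^i,1]$ with constant $K$.

**3. Belief-Based Learning from Winning Bids.** Fix a strategy of Player $i$. Let $G^i(b)$ be the probability that his action is at most $b$, and let $G^i(b-)$ be the probability that it is lower than $b$. The *hazard vector* of the strategy is

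$$x^i(b)=\log G^i(b)-\log G^i(b-),\qquad b\in S^i .$$

It determines the distribution of his action, and it belongs to the simplex

$$X^i=\Big\{x^i\in R_+^{S^i}:\ \sum_b x^i(b)=\log(1/\rho^i)\Big\}.$$

Let $X=\times_iX^i\subset R^S$. Define a linear map $A:R^S\to R^S$ by

$$(Ax)(b)=\sum_{c\notin S^i,\ c>b}x(c)\qquad\text{for } b\in S^i .$$

The sum over the bids of each opponent telescopes. Hence, when the hazard vectors are $x$, the bid $b$ wins with probability $e^{-(Ax)(b)}$.

The rounds are divided into spells $s=1,2,\dots$, each of which ends at its first outcome $\emptyset$. Let $k_s(b)$ be the number of times that $b$ wins in spell $s$ before the first outcome of that spell that is lower than $b$. The *record score* of $b$ is

$$R_s(b)=1+\frac12+\dots+\frac1{k_s(b)},$$

which is zero if $k_s(b)=0$.

**Example 1.** Suppose the outcomes of a spell are $.7,\,.9,\,.5,\,.6,\,.5,\,.2,\,\emptyset$, where both bids of $.5$ belong to the same player. The scores of $.7$, $.5$ and $.2$ are $1$, $\frac32$ and $1$. All other scores are zero.

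**Lemma 3.1.** *If strategies with hazard vectors $x$ are used throughout spell $s$, then $ER_s=x$ and $E\|R_s\|_1^2\le\sigma^2$, where $\sigma^2=2m^2/\rho^2$.*

*Proof.* Let $b\in S^i$. By independence, an outcome that is at most $b$ is lower than $b$ with conditional probability $G^i(b-)/G^i(b)=e^{-x(b)}$. So $P(k_s(b)\ge k)=p^k$, where $p=1-e^{-x(b)}$. Therefore

$$ER_s(b)=\sum_{k\ge1}\frac{p^k}{k}=x(b).$$

Also $ER_s(b)^2\le Ek_s(b)^2\le2/(1-p)^2\le2/\rho^2$, which gives the second claim. □

A *record learning scheme* of Player $i$ is given by an initial vector $y_0^i\in R_+^S$ and positive weights $w_0^i\le w_1^i\le\cdots$. With $w^i(s)=w_0^i+\dots+w_s^i$, we require that $s\,w_s^i/w^i(s)$ be bounded. For example, $w_s^i=(s+1)^a$ with any $a\ge0$ will do. After $s$ spells his estimate is

$$y_s^i=\frac{w_0^iy_0^i+w_1^iR_1+\dots+w_s^iR_s}{w^i(s)} .$$

He believes that his opponents act independently, with the hazard vectors listed in $y_s^i$. Throughout spell $s+1$ he uses a fixed strategy that is a best response to this belief. That is, a type $v>r^i$ chooses $b$ to maximize

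$$U^i(v-b)\,e^{-(Ay_s^i)(b)} .$$

To compute this he needs neither the distributions nor the number of players. By Lemma 3.1, if his opponents use fixed strategies, his belief converges to the truth.

**4. Learning in Auctions—Main Theorem.**

**Theorem A.** *Assume NS and C1. The auction has an equilibrium $\beta$, which is pure and unique apart from finitely many types. Let $x_*$ be its hazard vector. Suppose that every player uses a record learning scheme, with his own weights and initial vector. Then with probability one:*

*(a) $y_s^i\to x_*$ for every $i$.*

*(b) For every $i$ and every type $v$ outside a fixed finite set, from some round on the strategy of Player $i$ prescribes $\beta^i(v)$ at $v$.*

The proof is based on the next proposition, which does not need C1. For $z\in R^{S^i}$, let $BR^i(z)\subset X^i$ be the set of hazard vectors of those strategies in which every type $v>r^i$ maximizes $U^i(v-b)e^{-z(b)}$. For $z\in R^S$ let $BR(z)=\times_iBR^i(z^i)$, where $z^i$ is the restriction of $z$ to $S^i$. Thus $x$ is the hazard vector of an equilibrium if and only if $x\in BR(Ax)$.

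**Proposition 1.** *Assume NS.*

*(a) $\langle x-x',A(x-x')\rangle=0$ for all $x,x'\in X$.*

*(b) For every $i$ there is a convex Lipschitz function $\Pi^i$ on $R^{S^i}$ such that $BR^i(z)=-\partial\Pi^i(z)$ for every $z$.*

*(c) For every $z$, only finitely many types have more than one optimal bid. If none of them is an atom, $BR^i(z)$ is a singleton. Under C1, $BR^i$ is a continuous function.*

To interpret this, let $h^i(x^i)=\inf_z[\Pi^i(z)+\langle x^i,z\rangle]$, which is concave. By (b) and convex duality, the best responses of Player $i$ in the auction are the maximizers of

$$h^i(x^i)-\sum_{j\ne i}\ \sum_{b\in S^i,\ c\in S^j,\ c>b}x(b)x(c).$$

The amount that $i$ loses against $j$ and the amount that $j$ loses against $i$ add up to the constant $\log\rho^i\log\rho^j$. Record learning is fictitious play, with unbiased noise, in this auxiliary game.

The same structure gives a rate.

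**Proposition 2.** *Assume NS and C2, and that any two bids of the same player differ by at least $\delta$. Suppose that all players use the record learning scheme with $w_s=s+1$ and $y_0=0$. Then the expected number of rounds, among the first $T$, in which some player does not take the equilibrium action of his type is at most*

$$\frac{32Km^3}{\delta\rho^{5/2}}\sqrt T .$$

**5. Removing the Assumptions.** When types have atoms, equilibrium may require mixing, and myopic strategies cannot be expected to converge. The beliefs still approach equilibrium.

**Theorem B.** *Assume NS only. Suppose that all players use the record learning scheme with $w_s=1$ and the same initial vector. Then with probability one the distance between their estimate $y_s$ and the set of equilibrium hazard vectors tends to zero. If there is an equilibrium in which every atom has a single optimal action, then the conclusions of Theorem A hold, and the exceptional types have probability zero.*

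Without NS, some player always bids, and what lies below his lowest bid is never observed. A small tremble removes this obstacle. Consider risk-neutral players with arbitrary distributions on $[0,1]$. Allow all bids in $[0,1]$, and let ties be broken by any rule, for instance a lottery.

For $0<\varepsilon<1$ put $\delta=\varepsilon/3$. An *$\varepsilon$-record scheme* is a record learning scheme with two changes:

- Player $i$ confines himself to the bids $\theta^i,\theta^i+\delta,\theta^i+2\delta,\dots$ below $1$. The offsets $\theta^i\in(0,\delta)$ are distinct, as they almost surely are when chosen privately and uniformly at random.
- In each round a player of type $v$ acts with probability $\delta$ as type $0$. Otherwise he acts as type $\max\{0,v-\delta u\}$, where $u$ is a fresh private uniform draw from $[0,1]$.

Here it is enough to announce the price, since a player only needs to know whether it was his own bid.

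**Theorem C.** *Let the players be risk neutral, with arbitrary independent types in $[0,1]$, and let each use an $\varepsilon$-record scheme. With probability one, the distribution of the action of every type converges. In the limit profile no type can gain more than $\varepsilon$ by any bid in $[0,1]$.*

*If the types are constants $v^1>v^2\ge\dots\ge v^n$, then as $\varepsilon\to0$, in the limit profile Player 1 wins with probability tending to one and the price tends to $v^2$ in probability.*

The last statement recovers the second-price outcome of [18], approximately, from winning bids alone.

**6. Other Learning Schemes.** Return to the model of Section 2, and let $p_t$ be the empirical distribution of the action profiles in the first $t$ rounds. Three natural schemes form beliefs from $p_t$:

- *Fictitious play* uses the joint empirical distribution of the opponents' actions.
- *Individual fictitious play* uses the product of its marginals.
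- The *product-limit scheme* uses only the outcomes. Following Kaplan and Meier [19], it estimates $e^{-x(c)}$ by the number of outcomes lower than $c$, divided by the number that are at most $c$.

Let $P(x)$ be the distribution of action profiles generated by $x\in X$, and let $p_*=P(x_*)$. Call a profile of schemes *regular* if, for $p_t$ near $p_*$, the players best respond to winning probabilities $e^{-Z(p_t)}$, where $Z$ is twice continuously differentiable and $Z(P(x))=Ax$. The last condition says that beliefs are correct when the data exactly match independent play. By NS, every combination of the three schemes is regular.

**Theorem D.** *Assume NS and C2, and let the schemes be regular. There is a constant $C$ such that, given any history of length $t$, with probability at least $1-C(\|p_t-p_*\|^2+1/t)$ the empirical distributions converge to $p_*$ and conclusion (b) of Theorem A holds.*

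For fictitious play this local result cannot be made global.

**Example 2.** There are two risk-neutral players with bids $\{1,2,3\}$, and Player 2 wins ties. (We rescale money for convenience.) Each type is $0$ with probability $\frac14$ and is otherwise uniform on $[4-\theta,4+\theta]$. Conditions NS and C2 hold, so record learning converges to the unique equilibrium.

Now let both players observe all bids and use fictitious play. If $\theta>0$ is small, there are initial histories after which, with probability as close to one as we wish, the bids of the high types run forever through the cycle

$$(1,1),\ (2,1),\ (2,2),\ (3,2),\ (3,3),\ (1,3),$$

apart from transitional periods, and the beliefs do not converge. This is verified in Section 8. Unlike the cycle in [14], it involves separate beliefs, sampled types and a fixed tie-breaking order.

**7. Additional Remarks: Open Problems.**

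**Ties:** Exact convergence is proved only for a fixed order. Under a lottery the logarithm of the winning probability is not linear in the hazard vectors, and we obtain only Theorem C. In particular, we do not settle the question of [17, 18] about fictitious play with uniform types and lottery ties. Some restriction on ties is to be expected, since Chen and Peng [8] give a rule under which computing an equilibrium is PPAD-hard.

**The product-limit scheme:** We do not know whether it converges globally. Example 2 does not cover it.

**Rare failures to sell:** A spell lasts $1/\rho$ rounds on average, and $\rho$ may be exponentially small in $n$. It is open whether some myopic scheme based on winning bids avoids this delay.

**Dependent types:** Both Lemma 3.1 and Proposition 1 use independence. We have no result for affiliated types.

**8. Proofs.**

*Proof of Proposition 1.* (a) Of two bids with different owners, exactly one is higher. Hence for every $d\in R^S$,

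$$\langle d,Ad\rangle=\sum_{i<j}\Big(\sum_{b\in S^i}d(b)\Big)\Big(\sum_{c\in S^j}d(c)\Big).$$

For $d=x-x'$ every factor is zero.

(b) and (c). Fix $i$, and let $Q(q)=\min\{v:F^i(v)\ge q\}$. Represent the type as $Q(q)$ with $q$ uniform on $(0,1)$. It exceeds $r^i$ exactly when $q>\rho^i$. Let $\mu$ be the measure $dq/q$ on $(\rho^i,1)$. Put

$$\varphi(q,b)=\log U^i(Q(q)-b)-\log U^i(Q(q)-r^i)$$

if $b<Q(q)$, and $\varphi(q,b)=-\infty$ otherwise. Define

$$\Pi^i(z)=\int\max_{b\in S^i}\,[\varphi(q,b)-z(b)]\,d\mu(q).\tag{8.1}$$

The integrand lies between $-z(r^i)$ and $-\min_bz(b)$, and it is convex and 1-Lipschitz in $z$ for the maximum norm. So $\Pi^i$ is finite, convex and Lipschitz.

Fix $z$, and let $O(q)$ be the set of maximizers in (8.1). It is the set of optimal bids of type $Q(q)$. By dominated convergence, the derivative of $\Pi^i$ at $z$ in direction $d$ is $\int\max_{b\in O(q)}(-d(b))\,d\mu$. The directional derivative is the support function of the subdifferential. Therefore

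$$-\partial\Pi^i(z)=\sum_{B}\mu\{q:O(q)=B\}\,\Delta(B),\tag{8.2}$$

where $B$ ranges over the nonempty subsets of $S^i$ and $\Delta(B)$ is the set of probability vectors on $B$.

The function $\log U^i$ is strictly concave. So for $b<c$ the difference $\log U^i(v-c)-\log U^i(v-b)$ is strictly increasing in $v>c$. This has two consequences. First, every optimal bid of a type is at least as high as every optimal bid of a lower type. Second, two given bids are both optimal for at most one type. Thus only finitely many types have several optimal bids. Those of them that are atoms occupy intervals $J_1,\dots,J_k$ of quantiles, with sets of optimal bids $B_1,\dots,B_k$.

Up to null sets, best responses differ only in how they divide each $J_l$ among the bids in $B_l$. Arrange the pieces of each $J_l$ in increasing order of bids. This does not change the bid distribution, and it yields a non-decreasing selection $\alpha(q)\in O(q)$. The set $\{\alpha=b\}$ is then an interval with endpoints $G^i(b-)$ and $G^i(b)$, so

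$$x^i(b)=\mu\{\alpha=b\}.\tag{8.3}$$

As the division of $J_l$ varies, its contribution to (8.3) ranges over all of $\mu(J_l)\Delta(B_l)$. Hence $BR^i(z)$ is the right-hand side of (8.2).

If $k=0$, this set is a singleton. Under C1 that holds for every $z$, so $\Pi^i$ is differentiable. The gradient of a differentiable convex function is continuous. □

By Proposition 1 and Kakutani's theorem, there is $x_*\in X$ with $x_*\in BR(Ax_*)$. (Existence with finite bid sets is well known; see Athey [3].) Fix any such $x_*$, put $z_*=Ax_*$, and define for $z\in R^{S^i}$

$$V^i(z)=\Pi^i(z)-\Pi^i(z_*^i)+\langle x_*^i,z-z_*^i\rangle .$$

This function is convex and nonnegative, it vanishes at $z_*^i$, and $\partial V^i(z)=x_*^i-BR^i(z)$. The subgradient inequality gives

$$\langle x_*^i-x^i,\ z_*^i-z\rangle\le-V^i(z)\qquad\text{for }x^i\in BR^i(z).\tag{8.4}$$

For $z\in R^S$ write $V(z)=\sum_iV^i(z^i)$ and $\Pi(z)=\sum_i\Pi^i(z^i)$.

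*Proof of Theorem A.* Let $z_s^i$ be the restriction of $Ay_s^i$ to $S^i$. In spell $s$ Player $i$ uses the hazard vector $x_s^i=BR^i(z_{s-1}^i)$. Let $x_s=(x_s^1,\dots,x_s^n)\in X$, and let $\gamma_s^i=w_s^i/w^i(s)=O(1/s)$. Then

$$z_s^i=z_{s-1}^i+\gamma_s^id_s^i,\qquad d_s^i=(AR_s)^i-z_{s-1}^i .$$

By Lemma 3.1, $R_s-x_s$ is a martingale difference sequence with bounded conditional second moments. Define

$$e_s^i=\langle x_s^i-x_{s+1}^i,\ d_s^i\rangle,\qquad \zeta_s=\langle x_*-x_s,\ A(R_s-x_s)\rangle .$$

**Claim 1.** *With probability one, for every $i$,*

$$y_s^i-\frac1{w^i(s)}\sum_{l=1}^sw_l^ix_l\to0,\qquad\sum_{l=1}^se_l^i=o(s),\qquad\sum_{l=1}^s\zeta_l=o(s).$$

*Proof of Claim 1.* As $\sum_s(\gamma_s^i)^2<\infty$, the series $\sum_s\gamma_s^i(R_s-x_s)$ converges almost surely. Kronecker's lemma gives the first assertion. In particular $y_s^i$ and $z_s^i$ are bounded along almost every path.

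The terms of the series tend to zero, so $z_s^i-z_{s-1}^i\to0$. Since $BR^i$ is uniformly continuous on bounded sets, $x_{s+1}^i-x_s^i\to0$. The strong law for martingales gives $\sum_{l\le s}\|R_l\|_1=O(s)$, and hence $\sum_{l\le s}\|d_l^i\|_\infty=O(s)$. The second assertion follows.

The third is again the strong law, because $x_s$ is bounded and is determined before spell $s$.

**Claim 2.** *For every $s$,*

$$\sum_i\frac{V^i(z_s^i)}{\gamma_s^i}\ \le\ \sum_iV^i(z_0^i)+\sum_{l=1}^s\Big(\zeta_l+\sum_ie_l^i\Big).$$

*Proof of Claim 2.* The gradient of $V^i$ at $z_s^i$ is $x_*^i-x_{s+1}^i$. By convexity,

$$V^i(z_s^i)-V^i(z_{s-1}^i)\le\gamma_s^i\big(\langle x_*^i-x_s^i,d_s^i\rangle+e_s^i\big).$$

Write $d_s^i=(A(R_s-x_*))^i+(z_*^i-z_{s-1}^i)$ and apply (8.4) to the second term. This gives

$$V^i(z_s^i)\le(1-\gamma_s^i)V^i(z_{s-1}^i)+\gamma_s^i(g_s^i+e_s^i),\tag{8.5}$$

where $g_s^i=\langle x_*^i-x_s^i,(A(R_s-x_*))^i\rangle$. By Proposition 1(a), $\sum_ig_s^i=\zeta_s$. Since the weights do not decrease,

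$$\frac{1-\gamma_s^i}{\gamma_s^i}=\frac{w^i(s-1)}{w_s^i}\le\frac1{\gamma_{s-1}^i}.$$

Divide (8.5) by $\gamma_s^i$ and sum over players and spells, using $V^i\ge0$ and $\gamma_0^i=1$. This proves Claim 2.

By Claim 1, the right-hand side in Claim 2 is almost surely $o(s)$. As $\gamma_s^i=O(1/s)$, we get $V^i(z_s^i)\to0$ for every $i$. So every limit point $z$ of the bounded sequence $z_s^i$ minimizes $V^i$, which means that $BR^i(z)=x_*^i$. By continuity $x_s\to x_*$, and Claim 1 gives $y_s^i\to x_*$. This is (a).

The learning process does not depend on our choice of $x_*$, so $x_*$ is unique. By Proposition 1(c), it determines the equilibrium action of all but finitely many types. A type with a single optimal bid at $z_*^i$ has the same single optimal bid at all nearby vectors. Since $z_s^i\to z_*^i$, (b) follows. □

*Proof of Proposition 2.* For two bids $b<c$ of one player, put $\psi_{bc}(v)=\log(v-c)-\log(v-b)$. Its derivative on $(c,1]$ is at least $\delta$. So the types for which $\psi_{bc}$ lies in a given interval of length $2\theta$ have probability at most $2K\theta/\delta$. There are at most $m^2/2$ such pairs, so the sum of these bounds over all pairs and players is at most $\kappa\theta$, where $\kappa=Km^2/\delta$.

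Suppose that a type makes one of the bids $b,c$ at $z$ and the other at $z'$. Then $\psi_{bc}(v)$ lies between $z(c)-z(b)$ and $z'(c)-z'(b)$. By (8.3), and because the density of $\mu$ is at most $1/\rho$,

$$\|BR(z)-BR(z')\|_1\le\Lambda\|z-z'\|_\infty,\qquad\Lambda=2\kappa/\rho .\tag{8.6}$$

All players now have the same estimate $y_s$, and $\gamma_s=2/(s+2)$. Put $z_s=Ay_s$. By (8.6), $\sum_ie_s^i\le\Lambda\gamma_s\|R_s-y_{s-1}\|_1^2$. By Lemma 3.1 and Minkowski's inequality, its expectation is at most $4\Lambda\sigma^2\gamma_s$. By (8.4) and (8.6), $V(z_0)\le\Lambda\|z_*\|_\infty^2\le\Lambda\sigma^2$.

Multiply (8.5) by $w(s)=(s+1)(s+2)/2$, sum over players and spells, and take expectations. As $w_s\gamma_s\le2$, we obtain $w(s)EV(z_s)\le\Lambda\sigma^2(1+8s)$. Hence

$$EV(z_s)\le\frac{16\Lambda\sigma^2}{s+2}.$$

By (8.1) and (8.3), $V^i(z)$ is the $\mu$-integral of the loss in logarithmic payoff that a type suffers at $z$ if he makes his equilibrium bid. Consider the types whose bid at $z$ differs from their equilibrium bid, and let $\theta>0$. Summed over players, those with loss at most $\theta$ have probability at most $\kappa\theta$, by the first paragraph. Those with larger loss have probability at most $V(z)/\theta$, because the density of $\mu$ is at least one.

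Optimizing over $\theta$, a round of spell $s$ contains a non-equilibrium action with conditional probability at most $2\sqrt{\kappa V(z_{s-1})}$. The expectation of this bound is at most $16\kappa m\rho^{-3/2}(s+1)^{-1/2}$. By Wald's identity, multiplying by $1/\rho$ bounds the expected number of such rounds in spell $s$. The first $T$ rounds lie in the first $T$ spells, and $\sum_{s=1}^T(s+1)^{-1/2}\le2\sqrt T$. □

*Proof of Theorem B.* We use the following result of Benaïm, Hofbauer and Sorin [5, Propositions 1.3 and 1.4, Lemma 3.5 and Theorem 3.6]. Let $\Phi$ be a correspondence on $R^S$ with a closed graph, nonempty compact convex values and at most linear growth. Suppose that $y_s$ is almost surely bounded and

$$y_s-y_{s-1}\in\frac1{s+1}\big(\Phi(y_{s-1})+u_s\big),$$

where $u_s$ is a martingale difference sequence bounded in $L^2$. Then almost surely every limit point of $(y_s)$ equals $y(0)$ for some solution of $\dot y\in\Phi(y)$ that is defined on the whole real line and stays in the set of limit points.

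Take $\Phi(y)=BR(Ay)-y$ and $u_s=R_s-x_s$. The hypotheses follow from Proposition 1, Lemma 3.1 and the first assertion of Claim 1, whose proof did not use C1. It remains to show that $y(0)\in BR(Ay(0))$ for every bounded solution on the real line.

Write $\dot y=x-y$ and $z=Ay$, where $x(\tau)\in BR(z(\tau))$ for almost every $\tau$. The function $V(z(\tau))$ is Lipschitz. Where both it and $z$ are differentiable, the subgradient inequality, applied on both sides of $\tau$, shows that its derivative is $\langle x_*-x,Ax-z\rangle$. By Proposition 1(a) this equals

$$\langle x_*-x,z_*-z\rangle=-V(z)-D,\qquad D=\Pi(z_*)-\Pi(z)+\langle x,z_*-z\rangle\ge0 .$$

Integrating the derivative of $e^\tau V(z(\tau))$ gives

$$V(z(0))+\int_{-\infty}^0e^\tau D(\tau)\,d\tau=0 .$$

So $V(z(0))=0$, and $D(\tau)=0$ for almost every $\tau\le0$.

The equality $D=0$ says that the affine function of slope $-x$ that supports $\Pi$ at $z$ also touches it at $z_*$. Hence $x(\tau)\in BR(z_*)$. This set is closed and convex, so

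$$y(0)=\int_{-\infty}^0e^\tau x(\tau)\,d\tau\in BR(z_*).\tag{8.7}$$

By Proposition 1(a), the equality $V(z(0))=0$ can be written as

$$\Pi(z(0))=\Pi(z_*)-\langle y(0),z(0)-z_*\rangle .$$

Thus the affine function of slope $-y(0)$ that supports $\Pi$ at $z_*$ also touches it at $z(0)$. That is, $y(0)\in BR(Ay(0))$.

For the last statement, let $x_*$ come from the given equilibrium. Then $BR(z_*)=\{x_*\}$ by Proposition 1(c), and (8.7) gives $y_s\to x_*$. Every equilibrium hazard vector is a constant solution, so (8.7) also gives uniqueness. Conclusion (b) follows as in Theorem A. □

*Proof of Theorem C.* The types as which the players act have an atom of size at least $\delta$ at zero and no other atom. The bid sets are disjoint, so ties never occur. Theorem A applies to these modified types. By its part (b) and dominated convergence, the action distribution of every true type converges.

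Fix a type $v$ of Player $i$, and let $\pi\le1$ be the supremum of his payoffs against the limit profile. Replacing a bid by the next higher point of his grid does not lower its winning probability and costs at most $\delta$. If there is no such point, the bid earns at most $\delta$. So some grid bid, or staying out, earns at least $\pi-\delta$. Acting optimally for a type in $[v-\delta,v]$ costs at most a further $\delta$. So does staying out with probability $\delta$. His payoff is therefore at least $\pi-\varepsilon$.

Now let the types be constant. Take any sequence $\varepsilon\to0$ along which the law of the price converges, counting no sale as price zero. Let $p$ be the lowest point in the support of the limit law.

Suppose that $p<v^2$, and fix $0<\theta<(v^2-p)/3$. The event $H$ that the price is at most $p+\theta$ eventually has probability bounded away from zero. The probability of a price below $p-\theta$ tends to zero. Some player $i\in\{1,2\}$ wins with conditional probability at most $\frac12$ on $H$. His actions that are at most $p+\theta$ can win only on $H$, so they earn at most $\frac12(v^i-p+\theta)P(H)+o(1)$. Replacing all of them by a bid just above $p+\theta$ earns at least $(v^i-p-\theta)P(H)-o(1)$. The gain is bounded away from zero, a contradiction.

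Hence $p\ge v^2$. Player 1 can secure $v^1-v^2$ by bidding $v^2$, so he earns at least $v^1-v^2-\varepsilon$. Together with $p\ge v^2$, this forces his winning probability to tend to one and the price to tend to $v^2$. □

*Proof of Theorem D.* We use Euclidean norms. For $p$ near $p_*$ put $u=p-p_*$, $z=Z(p)$ and $x=BR(z)$. Given $p_t=p$, the expectation of $p_{t+1}-p_t$ is $f(p)/(t+1)$, where $f(p)=P(x)-p$.

By (8.6), $x-x_*$ and $f(p)$ are $O(\|u\|)$. Taylor's formula and regularity give

$$DZ(p)f(p)=Ax-z+O(\|u\|^2).$$

By Proposition 1(a) and (8.4), the derivative of $V\circ Z$ in direction $f(p)$ is therefore at most $-V(z)+O(\|u\|^3)$.

The function $V$ is nonnegative and has a Lipschitz gradient, so $\|\nabla V\|^2$ is at most a constant times $V$. Hence $\|P(x)-p_*\|^2\le C_1V(z)$ for some $C_1>0$. The derivative of $\|u\|^2$ in direction $f(p)$ is

$$2\langle u,P(x)-p_*\rangle-2\|u\|^2\le-\|u\|^2+C_1V(z).$$

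Put $L(p)=\|u\|^2+2C_1V(Z(p))$. For small $\theta>0$ and $\|u\|\le2\theta$, the function $L$ has a Lipschitz gradient, and its derivative in direction $f(p)$ is at most $-L(p)/2$. So for large $t$ and $\|p_t-p_*\|\le\theta$,

$$E[L(p_{t+1})\mid\text{history}]\le L(p_t)-\frac{L(p_t)}{2(t+1)}+\frac{C_2}{(t+1)^2}.$$

Thus $L(p_t)+C_2/t$, stopped when $\|p_t-p_*\|$ first exceeds $\theta$, is a nonnegative supermartingale. By the maximal inequality, it is stopped with probability at most $(L(p_t)+C_2/t)/\theta^2$, which is $O(\|p_t-p_*\|^2+1/t)$.

On the event that it is never stopped, almost surely $L(p_t)$ converges and $\sum_tL(p_t)/(t+1)<\infty$. So $p_t\to p_*$ and $Z(p_t)\to z_*$, which gives (b). Small $t$ and distant $p_t$ are covered by enlarging $C$. □

*Verification of Example 2.* For each player and bid, consider the total payoff that type $4$ would have earned with that bid against the opponent's past actions. Subtracting a common term, write these scores for the bids $1,2,3$ as $(0,\xi_1,\xi_2)$ for Player 1 and $(\eta_1,\eta_2,0)$ for Player 2. Their expected changes per four rounds are:

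| Bid of the opponent's high types | Change of $\xi$ | Change of $\eta$ |
|---|---|---|
| 1 | $(5,1)$ | $(8,4)$ |
| 2 | $(-1,1)$ | $(-1,4)$ |
| 3 | $(-1,-2)$ | $(-1,-2)$ |

First let the scores move continuously at these rates, with each player making the bid of highest score. Start from $\xi=(-a,-b)$ and $\eta=(0,-c)$, where

$$a>0,\qquad .21\le b/a\le.24,\qquad .52\le c/a\le.60 .\tag{8.8}$$

The successive phases end at the following points.

| Bids | $\xi$ at the end | $\eta$ at the end |
|---|---|---|
| (1,1) | $(0,\ .2a-b)$ | $(1.6a,\ .8a-c)$ |
| (2,1) | $(.8a+c,\ .36a-b+.2c)$ | both equal $1.44a-.2c$ |
| (2,2) | both equal $.58a-.5b+.6c$ | $(1.22a-.5b-.6c,\ 2.32a+2b+1.4c)$ |
| (3,2) | $(-.58a-1.5b-.1c,\ 1.74a+.5b+1.3c)$ | $(.06a-1.5b-1.3c,\ 0)$ |
| (3,3) | $(-1.45a-1.75b-.75c,\ 0)$ | $(-.81a-1.75b-1.95c,\ -1.74a-.5b-1.3c)$ |
| (1,3) | $(-a',\ -b')$ | $(0,\ -c')$ |

Here

$$\begin{aligned}800a'&=1241a+1575b+795c,\\800b'&=162a+350b+390c,\\800c'&=1068a-300b+260c .\end{aligned}$$

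The cycle takes fewer than $19a$ rounds. Checking the four corners of (8.8) shows that $a'>2.4a$, $.22\le b'/a'\le.23$ and $.54\le c'/a'\le.58$. So the cycle ends strictly inside (8.8).

At the end of each phase exactly one player is indifferent, between exactly two optimal bids. The difference between these two scores moves at a nonzero rate that does not depend on his own bid. For each player, all non-optimal bids trail by at least a fixed multiple of $a$.

We now turn to the random process. Call round $t$ a *start* if $|\eta_1|\le2$, the numbers $(a,b,c)=(-\xi_1,-\xi_2,-\eta_2)$ satisfy (8.8), and $t\le Ma$. For a suitable $M\ge20$ there are starts with $a$ arbitrarily large. Indeed, all four scores vanish when the frequencies of $(\emptyset,1,2,3)$ are $(\frac14,\frac1{12},\frac16,\frac12)$ for Player 1 and $(\frac14,\frac18,\frac38,\frac14)$ for Player 2. A small rational perturbation of these frequencies gives the required ratios, and a history with those frequencies can be repeated many times.

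Fix such an $M$, and consider the $20a$ rounds after a start. The score differences of any high type are within $\theta(M+20)a$ of those of type $4$. By the maximal form of Azuma's inequality, except with probability exponentially small in $a$, the changes in the four scores stay within $\theta a$ of the sums of their conditional expectations.

On that event, the properties of the phase ends show, one phase after another, that all high types bid as in the table outside windows of length $O(\theta a)$ around the switches. Each window displaces the scores by $O(\theta a)$. So when $\eta_1$ returns to zero at the end of the last phase, the other scores are within $O(\theta a)$ of $(-a',-b',-c')$. For small $\theta$ and large $a$ this is again a start, with $a$ at least doubled.

The failure probabilities of the successive cycles therefore have a sum that tends to zero as the initial $a$ grows. If no cycle fails, then in every cycle $\xi_1/t$ is at most $-1/M$ at one time and exceeds a fixed positive number at another. Hence the beliefs do not converge. □

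**9. References.**

1. M. Ş. Ahunbay and M. Bichler, On the Uniqueness of Bayesian Coarse Correlated Equilibria in Standard First-Price and All-Pay Auctions, *Proceedings of SODA* (2025); arXiv:2401.01185.
2. M. Ş. Ahunbay, W. Zheng and T. Lin, Gradient Dynamics in First-Price Auctions: Iterative Strategy Elimination via Cubic Potentials, arXiv:2606.05108 (2026).
3. S. Athey, Single Crossing Properties and the Existence of Pure Strategy Equilibria in Games of Incomplete Information, *Econometrica* **69** (2001), 861-889.
4. S. Athey and P. A. Haile, Identification of Standard Auction Models, *Econometrica* **70** (2002), 2107-2140.
5. M. Benaïm, J. Hofbauer and S. Sorin, Stochastic Approximations and Differential Inclusions, *SIAM Journal on Control and Optimization* **44** (2005), 328-348.
6. M. Bichler, P. Hierhager and J.-S. Höhener, Global Last-Iterate Convergence of Symmetric Gradient Play in Möbius Pricing Games, arXiv:2611.28897 (2026).
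7. M. Bichler, S. B. Lunowa, M. Oberlechner, F. R. Pieroth and B. Wohlmuth, The Convergence of Learning Algorithms in Bayesian Auction Games, preprint (2025).
8. X. Chen and B. Peng, Complexity of Equilibria in First-Price Auctions under General Tie-Breaking Rules, *Proceedings of STOC* (2023); arXiv:2303.16388.
9. X. Deng, X. Hu, T. Lin and W. Zheng, Nash Convergence of Mean-Based Learning Algorithms in First-Price Auctions, arXiv:2110.03906 (2021).
10. I. Esponda, Information Feedback in First Price Auctions, *RAND Journal of Economics* **39** (2008), 491-508.
11. C. Ewerhart and K. Valkanova, Fictitious Play in Networks, *Games and Economic Behavior* **123** (2020), 182-206.
12. Z. Feng, G. Guruganesh, C. Liaw, A. Mehta and A. Sethi, Convergence Analysis of No-Regret Bidding Algorithms in Repeated Auctions, *Proceedings of AAAI* (2021); arXiv:2009.06136.
13. F. Germano and G. Lugosi, Global Nash Convergence of Foster and Young's Regret Testing, *Games and Economic Behavior* **60** (2007), 135-154.
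14. B. Heymann, On the Role of Tie-Breaking Rules in the Convergence of Fictitious Play for Symmetric First-Price Auctions, arXiv:2609.18848 (2026).
15. B. Heymann and P. Mertikopoulos, An Empirical Study of Fictitious Play for Estimating Nash Equilibria in First-Price Auctions with Correlated Values, arXiv:2606.16389 (2026).
16. J. Hofbauer and S. Sorin, Best Response Dynamics for Continuous Zero-Sum Games, *Discrete and Continuous Dynamical Systems B* **6** (2006), 215-224.
17. S. Hon-Snir, "Learning in Auctions" (in Hebrew), M.Sc. Thesis, Technion, Haifa, 1996.
18. S. Hon-Snir, D. Monderer and A. Sela, A Learning Approach to Auctions, *Journal of Economic Theory* **82** (1998), 65-88.
19. E. L. Kaplan and P. Meier, Nonparametric Estimation from Incomplete Observations, *Journal of the American Statistical Association* **53** (1958), 457-481.
20. Y. Kolumbus and N. Nisan, Auctions Between Regret-Minimizing Agents, arXiv:2110.11855 (2021).
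21. B. Lebrun, First Price Auctions in the Asymmetric N Bidder Case, *International Economic Review* **40** (1999), 125-142.
22. S. I. Resnick, *Extreme Values, Regular Variation, and Point Processes*, Springer, New York, 1987.
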